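# EMPIRICAL BAYES ESTIMATION FROM REPLICATED OBSERVATIONS IN EXPONENTIAL FAMILIES WITH AN UNKNOWN, NONCONTINUOUS CARRIER

Claude

*Autonomous unpublished manuscript*

> Empirical Bayes estimators are constructed which do not use the form of the exponential family that generates the data. In the component problem, $m\ge2$ observations are independent given $\omega$, with a Lebesgue or lattice density proportional to $u(x)e^{\omega x}$. The prior is an unknown distribution on a known interval $[-c,c]$. The carrier $u$ is also unknown. It is required to have mean zero, which fixes the origin of $\omega$, and to satisfy lower bounds on its variance and on the hazard rates of its tilts. It need not be continuous anywhere.
>
> For every such $u$ and every bounded function of $\omega$, the excess squared error risk after $n$ problems is at most a constant times $(D_n+n^{-1})\log n$, where $D_n$ is the minimax excess risk *when $u$ is known*. A similar result holds for the conditional mean of the observations, if a bound on that mean is given. For $\omega$ itself, in the Lebesgue case, the excess risk is $O(n^{-1}\log^7n)$. Over the mean zero carriers within a constant factor of a normal density, the same estimator attains the exact minimax order $n^{-1}(\log n/\log\log n)^2$, which is also the order for a known normal family. With $m=1$, no estimator is asymptotically optimal for all of these carriers.

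## 1. Introduction

In the empirical Bayes (EB) problem of Robbins [15] the prior is unknown, but the conditional law of the observations is given. For densities proportional to $u(x)e^{\omega x}$ this means that the *carrier* $u$ is given. Singh [16] showed that $u$ need not be smooth. For priors of bounded support, and under integrability conditions, his estimator of $\omega$ has excess risk $O(n^{-2/5+\varepsilon})$. In [17] he brought the exponent close to 1.

For the normal family, bounds within powers of $\log n$ of $n^{-1}$ were obtained by Li, Gupta and Liese [10] and by Jiang and Zhang [5]. With bounded support, the exact order in that family is now known to be $n^{-1}(\log n/\log\log n)^2$. The lower bound is due to Polyanskiy and Wu [13] and the upper bound to Chen and Wu [1]. The same order holds for bounded Poisson means ([13], [4]). Maximum likelihood estimation of mixtures in more general families is studied by Zhang [18].

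All these procedures use $u$. The estimator of [16], for instance, divides by $u$ at each observation, so every jump of $u$ must be known. But a rough carrier may come from a selection or recording mechanism about which little is known. Johns [6] and Ignatiadis, Saha, Sun and Muralidharan [3] dispense with the likelihood when each problem has replicated observations. They need no exponential structure. Their procedures regress one replicate on the others, and so approach the Bayes rule based on one observation fewer, or an average of such rules.

We show that, in an exponential family, a second observation in each problem can replace knowledge of $u$. The benchmark is the Bayes risk based on all the observations. Under conditions (A.0) and (A.1) below, and for priors on a known bounded interval, we obtain the following.

- For every bounded function of $\omega$, the excess risk is within a factor $O(\log n)$ of the minimax excess risk for known $u$, plus $O(n^{-1}\log n)$ (Theorem 5.1).
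- A similar bound holds for the mean, given a bound on it, although the mean is now an unknown function of $\omega$ (Theorem 5.2).
- For $\omega$ itself, in the Lebesgue case, the excess risk is $O(n^{-1}\log^7n)$ (Theorem 5.3).
- For bounded measurable distortions of a normal carrier, the order found in [13] and [1] is attained exactly (Theorems 5.3 and 6.1). One observation per problem is not enough even for consistency (Theorem 6.2).

The carrier is never estimated. It is removed by conditioning within pairs of problems, a device of Kalbfleisch [8] and of Liang and Qin [11] in parametric regression. The main step is Lemma 4.2. It shows that, for suitably matched pairs, conditioning loses only a constant factor of the information about the mixture, apart from the origin of $\omega$.

The model is as follows. Let $\lambda$ be Lebesgue measure (the *Lebesgue case*) or counting measure on a translate of the integers (the *lattice case*). Let $u$ be a probability density with respect to $\lambda$, and put
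$$p_\omega(x)=u(x)e^{\omega x}/M(\omega),\qquad M(\omega)=\int e^{\omega x}u\,d\lambda. \tag{1.1}$$
Let $\mathscr G$ be the class of all distributions on $[-c,c]$, where $c>0$. In the component problem $\omega\sim G\in\mathscr G$, and $m$ observations are drawn independently from $p_\omega$. A bounded measurable function $\theta(\omega)$ is to be estimated under squared error loss. Except in Theorem 6.2, $m\ge2$ is fixed.

## 2. The empirical Bayes approach with an unknown carrier

Let $X$ be the first observation of a problem, $Y$ the sum of the others, and $S=X+Y$. Let $v$ and $w$ be the $(m-1)$-fold and $m$-fold convolutions of $u$. In the lattice case, $\lambda$ will denote counting measure on whichever translate carries the variable concerned.

For $\nu\in\mathscr G$ put
$$g_\nu(s)=\log\int e^{\omega s}\,d\nu(\omega),\qquad \mathscr F=\{g_\nu:\nu\in\mathscr G\}.$$
Every $g\in\mathscr F$ has $g(0)=0$ and $|g'|\le c$. Let $d\nu_0\propto M^{-m}dG$ and $g_0=g_{\nu_0}$. The densities of $(X,Y)$ and of $S$ are
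$$p(x,y)\propto u(x)v(y)e^{g_0(x+y)},\qquad q(s)\propto w(s)e^{g_0(s)}. \tag{2.1}$$
The Bayes estimate, whose risk is denoted by $R(G)$, is
$$\psi_G(S)=\int\theta(\omega)e^{\omega S-g_0(S)}\,d\nu_0(\omega).$$

An EB estimator $\psi_n$ uses the present problem and $n$ independent past problems with the same $u$ and $G$. Its risk $R_n$ satisfies
$$R_n-R(G)=E(\psi_n-\psi_G(S))^2. \tag{2.2}$$
It is *asymptotically optimal* if (2.2) tends to zero. Our standard of comparison is
$$D_n(u,\theta)=\inf_{\psi_n}\,\sup_{G\in\mathscr G}\{R_n-R(G)\}, \tag{2.3}$$
where the estimators are allowed to depend on $u$.

Let $\mathscr U=\mathscr U(c,K)$ be the class of carriers satisfying
$$\int xu\,d\lambda=0,\qquad \int x^2u\,d\lambda\ge1/K, \tag{A.0}$$
and, for $\lambda$-almost every $x$,
$$\begin{aligned}\int_{[x,\infty)}e^{c(t-x)}u(t)\,d\lambda(t)&\le Ku(x)\quad\text{if }x\ge0,\\ \int_{(-\infty,x]}e^{c(x-t)}u(t)\,d\lambda(t)&\le Ku(x)\quad\text{if }x<0.\end{aligned} \tag{A.1}$$

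Some normalization is necessary, because tilting $u$ translates $\omega$. As in Rathouz and Gao [14], we prescribe the mean of the member with $\omega=0$, and we measure the observations from it. Thus the statistician knows this mean and the number $c$, but not $u$ or $K$. Condition (A.1) bounds hazard rates from below. Examples are given in Section 5.

Let $T_n$ be the least positive integer such that $P(|S|\ge T_n\mid\omega)\le 1/(2n)$ for all $|\omega|\le c$. Put
$$k_n=\frac{\log n}{\log(e+T_n^{-1}\log n)}\ \ \text{(Lebesgue case)},\qquad k_n=T_n\ \ \text{(lattice case)}. \tag{2.4}$$

Below, $u\in\mathscr U$ and $G\in\mathscr G$. The letter $C$ denotes positive constants which may change from line to line and, unless otherwise stated, depend only on $c,K,m$. We take $n$ larger than such a constant. Lemma 4.1(a) gives $T_n\le C\log n$. Hence the nondecreasing sequence $k_n$ satisfies
$$1\le k_n\le C\log n,\qquad T_n\le Ck_n. \tag{2.5}$$

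## 3. The proposed EB estimators

For two problems with data $(x,y)$ and $(x',y')$, define
$$\Delta g=g(x+y)+g(x'+y')-g(x+y')-g(x'+y). \tag{3.1}$$
By (2.1), the odds of the observed data against the data with $y$ and $y'$ interchanged are $e^{\Delta g_0}$. The carriers cancel. In fact $\Delta g_0$ is a difference of two of the logarithmic ratios on which the estimator of [16] is based.

We match problems whose first observations are close. Let $B_j=[j,j+1)$ for integer $j$; these sets are called *cells*. Let $N_j$ be the number of past problems with $X_i\in B_j$, and put $n_j=\lfloor(N_j\wedge N_{j+1})/2\rfloor$. In order of index, match the last $n_j$ problems of cell $j$ with the first $n_j$ problems of cell $j+1$. No problem is used twice. For every matched pair $|x-x'|\le2$, and therefore
$$|\Delta g|\le4c\qquad(g\in\mathscr F). \tag{3.2}$$
With $\ell(z)=\log(1+e^{-z})$, put
$$L(g)=\sum_{\text{matched pairs}}\ell(\Delta g).$$

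Since $\Delta$ annihilates affine functions, $L$ cannot locate the origin of $\omega$. For that purpose we use the identity $E\,Se^{-g_0(S)}=0$, which follows from (A.0). Write $(z)_\tau$ for the point of $[-\tau,\tau]$ nearest to $z$, and put
$$\Phi(g)=\frac1n\sum_{i=1}^n\big(S_ie^{-g(S_i)}\big)_\tau,\qquad\tau=(n/\log n)^{1/2}.$$
Let $\hat\nu$ minimize
$$L(g_\nu)+n\Phi(g_\nu)^2 \tag{3.3}$$
over $\mathscr G$, and write $\hat g=g_{\hat\nu}$. The criterion is continuous on the weakly compact set $\mathscr G$, so a measurable minimizer exists. Our estimator of $\theta(\omega)$ is
$$\psi_n(S)=\int\theta(\omega)e^{\omega S-\hat g(S)}\,d\hat\nu(\omega). \tag{3.4}$$
For $\theta(\omega)=\omega$ it is $\hat g'(S)$.

The mean $\mu(\omega)=M'(\omega)/M(\omega)$ depends on $u$, so it cannot be inserted in (3.4). Suppose a bound $\mu^*\ge1$ for $|\mu|$ on $[-c,c]$ is given. Compute $\hat\nu$ from the first $\lfloor n/2\rfloor$ problems only. With sums over the remaining past problems, put
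$$\hat\mu(\omega)=\left(\frac{\sum S_ie^{\omega S_i-\hat g(S_i)}}{m\sum e^{\omega S_i-\hat g(S_i)}}\right)_{\mu^*},\qquad \tilde\psi_n(S)=\int\hat\mu(\omega)e^{\omega S-\hat g(S)}\,d\hat\nu(\omega). \tag{3.5}$$

## 4. An upper bound for the error of the fitted mixture

Define $d\hat G\propto M^md\hat\nu$, and let $\hat q\propto we^{\hat g}$ be the density of $S$ under $\hat G$. The prior $\hat G$ depends on $u$ and is used only in the proofs. Its Bayes rule is (3.4). Write $\|\cdot\|$ for the norm of $L_2(q)$, and $H^2(q,\hat q)=\int(\sqrt q-\sqrt{\hat q})^2d\lambda$.

In the first lemma, $p$ is the density of any mixture over $[-c,c]$ of the laws of $X$, of $Y$, or of $S$. Its distribution is $P$, and $p_j=P(B_j)$. This includes the conditional law of $X$ given $Y$, and that of $Y$ given $X$.

**LEMMA 4.1.** *There are constants $\zeta>0$ and $h\in(0,1]$, with $h=1$ in the lattice case, for which the following hold with $J=[-h,h)$.*

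(a) *$\int e^{(c+\zeta)|x|}u\,d\lambda\le C$, and $u\ge1/C$ a.e. on $J$. The same is true of $v$ and $w$. Also $\int e^{\zeta|x|}p\,d\lambda\le C$, and $p\ge1/C$ a.e. on $J$.*

(b) *For a.e. $x\ge0$ and all integers $j,l\ge0$,*
$$P[x,\infty)\le Cp(x),\qquad\sum_{i\ge j+l}p_i\le Ce^{-l/C}p_j.$$
*The corresponding left tail bounds hold for $x<0$ and $j<0$. For every $t>0$,*
$$\sum_jp_j1\{p_j<t\}\le Ct. \tag{4.1}$$

(c) *For every sequence $A_j$ of at most linear growth,*
$$\sum_jp_j(A_j-A_0)^2\le C\sum_j(p_j\wedge p_{j+1})(A_{j+1}-A_j)^2.$$
*In the Lebesgue case, $\int(A-A(0))^2p\le C\int A'^2p$ for every Lipschitz function $A$.*

PROOF. Put $\tilde u(x)=e^{cx}u(x)$ and $U(x)=\int_{[x,\infty)}\tilde u\,d\lambda$. By (A.1), $U\le K\tilde u$ a.e. on $[0,\infty)$. Integration over $B_j$ gives
$$U(j+1)\le K\{U(j)-U(j+1)\}\qquad(j\ge0).$$
Thus $U(0)\le(K+1)e^c$, and $U(j)$ decreases geometrically. The left tail is treated in the same way. This proves the moment bound for $u$. By Jensen's inequality and this bound, $1\le M\le C$ on $[-c,c]$.

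Under $u$ we have $EX^2\le(E|X|)^{2/3}(EX^4)^{1/3}$. So (A.0) gives $EX^+=EX^-\ge1/C$. Hence, for a constant $\eta>0$, both $\{X\ge\eta\}$ and $\{X\le-\eta\}$ have probability at least $\eta$. Now (A.1) gives $u\ge\eta/K$ a.e. on $[-\eta,\eta)$ in the Lebesgue case, and at the two lattice points of $[-1,1)$ in the lattice case.

We next show that if $u$ and $v$ satisfy (A.0) and (A.1), then so does $w=u*v$, with a larger $K$. Condition (A.0) is clear. Define $\tilde v$ and $\tilde w$ like $\tilde u$, so that $\tilde w=\tilde u*\tilde v$. For $0\le s<h$,
$$w(s)\ge\int_{[0,h)}u(x)v(s-x)\,d\lambda(x)\ge1/C,$$
which suffices for (A.1). For $s\ge h$, consider the mass of $\{x+y\ge s\}$ under $\tilde u(x)\tilde v(y)$. The part with $y\le s$ is at most $K\tilde w(s)$ by (A.1), and so is the part with $x\le s$. The remaining part is at most $U(0)\int_{(s,\infty)}\tilde v\,d\lambda$. This is at most $C$ times the mass of $[0,h)\times(s,\infty)$, which lies in the part with $x\le s$. The case $s<0$ is the same.

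Induction on the number of summands proves the claims for $v$ and $w$. The ratio of $p$ to its carrier has a $c$-Lipschitz logarithm and lies between $1/C$ and 1 at the origin. This completes (a) and gives the first bound in (b). The second bound follows by integration over cells, as above. Applying it to the first cell with $p_j<t$ on each side of the origin gives (4.1).

For (c), which is Hardy's inequality, take $A_0=0$. By (b),
$$\sum_{j\ge1}p_jA_j^2=\sum_{j\ge1}(A_j^2-A_{j-1}^2)\sum_{i\ge j}p_i\le C\sum_{j\ge1}p_j|A_j||A_j-A_{j-1}|.$$
Apply the Schwarz inequality and $p_j\le Cp_{j-1}$. Negative indices are handled in the same way, using $p_0\ge1/C$. The continuous version follows likewise from $\int_0^\infty A^2p=2\int_0^\infty A(x)A'(x)P[x,\infty)\,dx$, valid when $A(0)=0$. □

From now on $p_j=P(X\in B_j)$ and $\pi_j=p_j\wedge p_{j+1}$. The cells of positive probability are consecutive and include $B_{-1}$ and $B_0$; the others are ignored. Let $P_j$ be the law of $(X,Y)$ given $X\in B_j$, with marginals $U_j$ and $V_j$.

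By (2.1), $p(y\mid x)\le e^{4c}p(y\mid x')$ whenever $|x-x'|\le2$. Writing $\asymp$ for inequalities in both directions up to constants, we obtain
$$P_j\asymp U_j\times V_j,\qquad V_j\asymp V_{j+1}. \tag{4.2}$$
Let $E_j$ denote expectation when $(X,Y)\sim P_j$ and $(X',Y')\sim P_{j+1}$ are independent.

**LEMMA 4.2.** *For every Lipschitz function $r$,*
$$\min_{a,b}E\{r(S)-a-bS\}^2\le C\sum_j\pi_jE_j(\Delta r)^2. \tag{4.3}$$

PROOF. Denote the sum on the right by $d^2$. We first show that $r(x+y)$ is nearly additive, and then that it is nearly affine. The second step is related to the projection inequalities of Johnson and Barron [7], which concern independent summands with finite Fisher information.

*Step 1.* Let $\alpha(x)$ be the $\lambda$-average of $r(x+y')$ over $y'\in J$, and put $\Gamma(x,y)=r(x+y)-\alpha(x)$. Let $\Gamma_j(y)$ and $\sigma_j^2(y)$ be the mean and variance of $\Gamma(\cdot,y)$ under $U_j$.

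The average of $\Delta r$ over $y'\in J$ is $\Gamma(x,y)-\Gamma(x',y)$. The density of $V_{j+1}$ is at least $1/C$ on $J$. So (4.2) and Jensen's inequality give
$$\int\{(\Gamma_j-\Gamma_{j+1})^2+\sigma_j^2+\sigma_{j+1}^2\}\,dV_j\le CE_j(\Delta r)^2.$$
Put $p_j(y)=P(X\in B_j\mid Y=y)$, so that $p_j(y)\,dP_Y(y)=p_j\,dV_j(y)$. By (4.2) again,
$$\int\sum_j\{p_j(y)\wedge p_{j+1}(y)\}\{(\Gamma_j-\Gamma_{j+1})^2+\sigma_j^2+\sigma_{j+1}^2\}\,dP_Y\le Cd^2.$$

Apply Lemma 4.1 to the law of $X$ given $Y=y$. Part (c) applies to the differences. For the variances, (a) and (b) show that each $j$ has a neighbor $j'$ with $p_j(y)\le Cp_{j'}(y)$. It follows that
$$\sum_jp_j\int\{(\Gamma_j-\Gamma_0)^2+\sigma_j^2\}\,dV_j\le Cd^2.$$
Put $\beta=\Gamma_0$ and $\Xi(x,y)=r(x+y)-\alpha(x)-\beta(y)$. The left side equals $\sum_jp_j\iint\Xi^2\,dU_j\,dV_j$. Therefore (4.2) yields
$$E\,\Xi(X,Y)^2\le Cd^2. \tag{4.4}$$

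*Step 2.* By Lemma 4.1(a),
$$p(x,y)\ge p_X(x)/C\quad(y\in J),\qquad p(x,y)\ge p_Y(y)/C\quad(x\in J). \tag{4.5}$$
In the Lebesgue case, fix a continuously differentiable probability density $\chi$ with support in $(-h,h)$. Put $A(x)=\int r(x+y)\chi(y)\,dy$ and $b=-\int\beta\chi'$. Then
$$A'(x)-b=-\int\Xi(x,y)\chi'(y)\,dy,\qquad A(x)-\alpha(x)-\int\beta\chi=\int\Xi(x,y)\chi(y)\,dy.$$
By (4.4) and (4.5), both right sides have mean square at most $Cd^2$ under $p_X$. Lemma 4.1(c), applied to $A(x)-bx$, gives a number $a_1$ with
$$E\{\alpha(X)-a_1-bX\}^2\le Cd^2. \tag{4.6}$$
In the lattice case, let $y_0$ and $y_0+1$ be the possible values of $Y$ in $J$, and put $b=\beta(y_0+1)-\beta(y_0)$. Then
$$\alpha(x+1)-\alpha(x)-b=\Xi(x,y_0+1)-\Xi(x+1,y_0),$$
and (4.6) follows from the discrete form of Lemma 4.1(c).

Interchanging $X$ and $Y$, we find $a_2$ and $b'$ such that $\beta^*(y)=\beta(y)-a_2-b'y$ satisfies $E\beta^*(Y)^2\le Cd^2$. The difference $b-b'$ equals $-\int\beta^*\chi'$ in the Lebesgue case, and $\beta^*(y_0+1)-\beta^*(y_0)$ in the lattice case. Since $p_Y\ge1/C$ on $J$, we have $|b-b'|\le Cd$. Finally,
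$$r(S)-a_1-a_2-bS=\Xi(X,Y)+\{\alpha(X)-a_1-bX\}+\beta^*(Y)+(b'-b)Y,$$
and each of the four terms has mean square at most $Cd^2$. □

For $g\in\mathscr F$ write
$$g(s)-g_0(s)=a+bs+r(s), \tag{4.7}$$
where $r=r_g$ is orthogonal in $L_2(q)$ to the affine functions. The regression slope $b$ is a weighted average of difference quotients of $g-g_0$, so $|b|\le2c$. Thus $r$ is $4c$-Lipschitz. Since $Er(S)=0$,
$$|a|=|r(0)|\le4cE|S|\le C. \tag{4.8}$$
Put $\mathscr R(\delta)=\{r_g:g\in\mathscr F,\ \|r_g\|\le\delta\}$.

Let $\varepsilon_i$ be independent random signs. Besides the usual symmetrization inequality, we use two published results.

*Contraction* ([9], Theorem 4.12). If the functions $f_i$ are 1-Lipschitz and vanish at 0, then $E\sup_z|\sum\varepsilon_if_i(z_i)|\le2E\sup_z|\sum\varepsilon_iz_i|$, where $z$ ranges over any bounded set of vectors.

*Talagrand's inequality*, in the form of Massart [12]. Let $Z=\sup_f|\sum\{f(Z_i)-Ef(Z_i)\}|$, for independent $Z_i$ and a countable class with $|f|\le b_0$ and $\sum\operatorname{Var}f(Z_i)\le\sigma^2$. Then, with an absolute constant $C$ and for all $x>0$,
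$$P(Z>2EZ+C\sigma\sqrt x+Cb_0x)\le e^{-x}. \tag{4.9}$$
By continuity in $\nu$, all our suprema reduce to countable ones.

**LEMMA 4.3.** *Let $Z_1,\dots,Z_N$ be independent, with densities whose sum is at most $Cnq$. For each $\eta\in(0,1)$ there is a $C_\eta$ such that $n\delta^2\ge C_\eta k_n$ implies*
$$E\sup_{r\in\mathscr R(\delta)}\Big|\sum_i\varepsilon_ir(Z_i)\Big|\le C\eta n\delta^2,$$
*where $C$ does not depend on $\eta$.*

PROOF. Note that $N\le Cn$. We may assume $\eta^2\delta^2\ge1/n$. Moving from the origin in each direction, stop at the first cell whose $q$-probability is less than $\eta^2\delta^2$. Let $I$ be the closed interval between these two cells. Then $0\in I\subset[-T_n,T_n]$.

Let $r\in\mathscr R(\delta)$. Each cell contained in $I$ has a point at which $|r|\le1/\eta$. The Lipschitz property and (4.8) therefore give $|r|\le C/\eta$ on $I$. Outside $I$ we have $|r(s)|\le C/\eta+4c\operatorname{dist}(s,I)$. By Lemma 4.1(b), the $q$-integral of this envelope outside $I$ is at most $C\eta\delta^2$. So the points outside $I$ contribute at most $C\eta n\delta^2$.

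Put $f=(e^r-1)1_I$. We claim that $f$ is uniformly within $1/n$ of a member $\tilde f$ of a fixed linear space of dimension at most $Ck_n$. In the lattice case this holds because $I$ contains at most $2T_n+1$ lattice points.

In the Lebesgue case, on $I$,
$$f=e^{-g_0}\{e^{g-a-bs}-e^{g_0}\}.$$
The expression in braces is the Laplace transform of a signed measure on $[-3c,3c]$ of total variation at most $C$. Replacing it by its Taylor polynomial of degree $k-1$ changes $f$ by at most
$$Ce^{4cT_n}(3ecT_n/k)^k.$$
Take $k=\lceil C_1k_n\rceil$ and put $z=T_n^{-1}\log n\ge1/C$. For a sufficiently large constant $C_1$ we have $k/(3ecT_n)\ge(e+z)^{1/2}$. The error is then at most $Ce^{4cT_n}n^{-C_1/2}$, which is at most $1/n$ after increasing $C_1$. This proves the claim.

Let $C'_\eta$ denote constants which may depend on $\eta$. We have $\|\tilde f\|\le C'_\eta\delta$. Also $r1_I=\log(1+f)$ is a $C'_\eta$-Lipschitz function of $f$ on the range of $f$. Expand $\tilde f$ in an orthonormal basis of the linear space in $L_2(q)$. The Schwarz inequality gives $E\sup|\sum\varepsilon_i\tilde f(Z_i)|\le C'_\eta\delta\sqrt{nk_n}$.

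By contraction, the points in $I$ contribute at most $C'_\eta(\delta\sqrt{nk_n}+1)$. This is at most $\eta n\delta^2$ if $C_\eta$ is large. □

**LEMMA 4.4.** *There are a constant $\kappa>0$ and a random variable $\xi\ge0$, with $E\xi^l\le C_lk_n^l$ for every $l\ge1$, such that for all $g\in\mathscr F$,*
$$L(g)-L(g_0)\ge\tfrac12\kappa n\|r_g\|^2-\xi,\qquad\sum_{i=1}^n\{r_g(S_i)^2\wedge1\}\le8n\|r_g\|^2+\xi. \tag{4.10}$$

PROOF. Let $\eta\in(0,1)$, let $n\delta^2\ge C_\eta k_n$ with $C_\eta$ large, and put $t=\eta\delta^2$. Until $\eta$ is fixed below, the constants $C$ do not depend on it.

Call cell $j$ *heavy* if $p_j\ge t$. Let $\mathscr A$ be the event that $np_j/2\le N_j\le2np_j$ for all heavy cells, and that at most $Cnt$ of the $X_i$ lie in the other cells. By (4.1), those other cells have total probability at most a constant times $t$. Also by (4.1), each range $[2^lt,2^{l+1}t)$ contains a bounded number of the $p_j$. Binomial tail bounds therefore give $P(\mathscr A^c)\le Ce^{-nt/C}$.

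Condition on the cells in which $X_1,\dots,X_n$ fall, and suppose that $\mathscr A$ occurs. The matched pairs are then independent, and $n_j$ of them have law $P_j\times P_{j+1}$. Call a pair heavy if both its cells are heavy. For such $j$ we have $n\pi_j/8\le n_j\le n\pi_j$. By (3.2), the other pairs contribute at least $-Cnt$ to $L(g)-L(g_0)$.

Write $r=r_g$, so that $\Delta g=\Delta g_0+\Delta r$. By (2.1), the density of a pair multiplied by $\ell'(\Delta g_0)=-(1+e^{\Delta g_0})^{-1}$ is symmetric in $y$ and $y'$. The function $\Delta r$ is antisymmetric. Hence $E_j\{\ell'(\Delta g_0)\Delta r\}=0$. Since $\ell''\ge1/C$ on $[-4c,4c]$,
$$E_j\{\ell(\Delta g)-\ell(\Delta g_0)\}\ge E_j(\Delta r)^2/C.$$
By (4.1), the $\pi_j$ which are less than $t$ have sum at most $Ct$. Lemma 4.2 now shows that the conditional mean of the sum over heavy pairs is at least $\kappa n\|r\|^2-Cnt$, for a constant $\kappa\in(0,1]$.

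Consider any one of the four arguments in (3.1). By (4.2) and $n_j\le n\pi_j$, its densities over the heavy pairs add up to at most $Cnq$. Let $Z$ be the supremum, over $r_g\in\mathscr R(\delta)$, of the absolute deviation of the sum over heavy pairs from its conditional mean. Since $\ell$ is 1-Lipschitz, symmetrization, contraction and Lemma 4.3 give $EZ\le C\eta n\delta^2$.

The summands are bounded by $8c$, and their variances add up to at most $Cn\delta^2$. By (4.9) with $x=\eta^2n\delta^2$, we have $Z\le C\eta n\delta^2$ except with conditional probability $e^{-\eta^2n\delta^2}$. The same deviation bound holds, without conditioning, for $\sum\{r(S_i)^2\wedge1\}$, whose mean is at most $n\delta^2$.

Now fix $\eta$ sufficiently small. For every $\delta$ with $n\delta^2\ge Ck_n$ we have shown that, with probability at least $1-Ce^{-n\delta^2/C}$,
$$L(g)-L(g_0)\ge\kappa n(\|r_g\|^2-\delta^2/8),\qquad\sum\{r_g(S_i)^2\wedge1\}\le2n\delta^2$$
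for all $g$ with $\|r_g\|\le\delta$. Apply this at $\delta,2\delta,4\delta,\dots$, using for each $g$ the smallest of these radii which is at least $\|r_g\|$. If $\xi$ is the least nonnegative number for which (4.10) holds, it follows that
$$P(\xi>2n\delta^2)\le Ce^{-n\delta^2/C}\qquad(n\delta^2\ge Ck_n).$$
Integration gives the moment bounds. □

**LEMMA 4.5.** *Let $g\in\mathscr F$, $|a|\le C$ and $\rho=g-g_0-a$. Let $q_g$ be the density proportional to $we^g$. Then $H^2(q,q_g)\le C\|\rho\|^2$.*

PROOF. Normalizing a vector at most doubles its distance from a given unit vector. So
$$H^2(q,q_g)\le4\int(e^{\rho/2}-1)^2q\,d\lambda.$$
Put $A=|a|+1+2c$. Where $\rho\le A$, the integrand is at most $C\rho^2q$.

Suppose $\rho$ exceeds $A$ somewhere on $[0,\infty)$, and let $B_j$, $j\ge0$, be the first cell in which it does. Since $\rho$ is $2c$-Lipschitz, $1\le\rho\le A+2c$ on $B_j$. The function $e^\rho q$ is a multiple of the mixture density $q_g$. Lemma 4.1(b) therefore gives
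$$\int_{[j,\infty)}e^\rho q\,d\lambda\le C\int_{B_j}e^\rho q\,d\lambda\le C\|\rho\|^2.$$
The negative half-line is treated in the same way. □

**THEOREM 4.1.** *Uniformly in $u\in\mathscr U$ and $G\in\mathscr G$, there is a random $a$ with $|a|\le C$ such that*
$$E\|\hat g-g_0-a\|^2\le Ck_n/n,\qquad EH^2(q,\hat q)\le Ck_n/n. \tag{4.11}$$

PROOF. Put $W=Se^{-g_0(S)}$, so that $EW=0$. With $\gamma=\zeta/(2c)$, Lemma 4.1(a) gives
$$E|W|^{2+\gamma}\le\int|s|^{2+\gamma}e^{(1+\gamma)c|s|}w\,d\lambda\le C.$$
Consequently
$$E|W|1\{|W|>\tau/C\}\le C\tau^{-1-\gamma}\le Cn^{-1/2}. \tag{4.12}$$
Thus $\sqrt n\,\Phi(g_0)$ has bounded mean. It is a sum of independent terms bounded by 1, with bounded total variance. By Bernstein's inequality, each of its moments is bounded.

Let $a,b,r$ be given by (4.7) for $g=\hat g$, and put $V=\xi+n\Phi(g_0)^2$. Then $EV^l\le C_lk_n^l$. Comparing (3.3) at $\hat\nu$ and at $\nu_0$, and using Lemma 4.4, we obtain
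$$n\|r\|^2+n\Phi(\hat g)^2+\sum\{r(S_i)^2\wedge1\}\le CV. \tag{4.13}$$

It remains to bound $b$. Let a bar denote an average over the past problems. By (4.8),
$$|\Phi(g_0+a)|\le C|\overline W|+C\,\overline{|W|1\{|W|>\tau/C\}}.$$
The right side has mean square at most $C/n$, by (4.12). Separating the terms with $|r(S_i)|\le1$ from the others and using (4.13), we also get
$$|\Phi(g_0+a+r)-\Phi(g_0+a)|\le C\big(\overline{W^2}\,V/n\big)^{1/2}+C\tau V/n.$$
Hölder's inequality gives $E(\overline{W^2}V)\le Ck_n$. By (2.5), $\tau^2EV^2/n^2\le Ck_n/n$. Therefore
$$E\,\Phi(g_0+a+r)^2\le Ck_n/n. \tag{4.14}$$

Every summand of $\Phi(g_0+a+r+ts)$ is a nonincreasing function of $t$. If $h/2\le|S_i|\le h$ and $|t|\le2c$, the $i$th summand is not truncated and has derivative at most $-1/C$. By Lemma 4.1(a), there are at least $n/C$ such indices, except with probability $e^{-n/C}$. Outside this exceptional event,
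$$|b|\le C|\Phi(\hat g)-\Phi(g_0+a+r)|.$$
Since always $|b|\le2c$, (4.13) and (4.14) give $Eb^2\le Ck_n/n$. This proves the first bound in (4.11). The second follows from Lemma 4.5. □

## 5. Upper bounds for $R_n-R(G)$ and rates of the estimators

The next lemma compares a plug-in rule with the minimax rule. It combines a two-point bound with convexity, in the manner of Donoho and Liu [2].

**LEMMA 5.1.** *Let $|\theta|\le1$. Let $G_0,G_1\in\mathscr G$ have Bayes rules $\psi_0,\psi_1$ and densities $q_0,q_1$ of $S$, and put $H=H(q_0,q_1)$. With an absolute constant $C$,*
$$\int(\psi_1-\psi_0)^2q_0\,d\lambda\le C(1+nH^2)D_n(u,\theta)+16H^2.$$

PROOF. Let $q_t$ and $\psi_t$ correspond to the prior $(1-t)G_0+tG_1$. Take $t=\frac12+\varepsilon$, where $\varepsilon^2=1/\{16(1+nH^2)\}$. The chi-square divergence of $q_t$ from $q_{1/2}$ is
$$\varepsilon^2\int\frac{(q_1-q_0)^2}{q_{1/2}}\,d\lambda\le4\varepsilon^2H^2\le\frac1{4n}.$$
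Since $S$ is sufficient, the two laws of the past data have chi-square divergence at most $e^{1/4}-1$. Their total variation distance is thus less than $\frac12$. Adding (2.2) for the two priors gives
$$2D_n(u,\theta)\ge\tfrac14\int(\psi_t-\psi_{1/2})^2(q_t\wedge q_{1/2})\,d\lambda.$$
Direct calculation shows that
$$\psi_t-\psi_{1/2}=\varepsilon\,\frac{q_0q_1}{q_tq_{1/2}}\,(\psi_1-\psi_0).$$
On the set where $\frac14\le q_1/q_0\le4$, the last integrand is therefore at least $\varepsilon^2(\psi_1-\psi_0)^2q_0/C$. Off this set, $q_0\le4(\sqrt{q_0}-\sqrt{q_1})^2$ and $(\psi_1-\psi_0)^2\le4$. □

The following is the main result.

**THEOREM 5.1.** *Let $m\ge2$. For every $u\in\mathscr U$ and every measurable $\theta$ with $|\theta|\le1$, the estimator (3.4), which does not depend on $u$, satisfies*
$$\sup_{G\in\mathscr G}\{R_n-R(G)\}\le Ck_n\{D_n(u,\theta)+n^{-1}\}. \tag{5.1}$$
*Here $k_n\le C\log n$, and $C$ depends only on $c,K,m$.*

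PROOF. Apply Lemma 5.1 with $G_0=G$ and $G_1=\hat G$. Take expectations and use Theorem 4.1. □

**THEOREM 5.2.** *Let $m\ge2$, $u\in\mathscr U$, and $|\mu|\le\mu^*$ on $[-c,c]$. For estimation of $\mu(\omega)$, the estimator (3.5) satisfies*
$$\sup_{G\in\mathscr G}\{R_n-R(G)\}\le Ck_nD_n(u,\mu)+Ck_n^2/n,$$
*where $C$ may also depend on $\mu^*$.*

PROOF. Let $\hat G$ be fitted to the first $\lfloor n/2\rfloor$ problems, and let $\psi_{\hat G}$ be its Bayes rule for $\mu$. By Lemma 5.1 and Theorem 4.1, $E\|\psi_{\hat G}-\psi_G\|^2$ obeys the stated bound. It suffices to prove
$$E\|\tilde\psi_n-\psi_{\hat G}\|^2\le Ck_n^2/n. \tag{5.2}$$

Condition on the first half of the data. Put $H=H(q,\hat q)$ and $F=\{q\le4\hat q\}$, so that $\int_{F^c}q\,d\lambda\le4H^2$. Jensen's inequality gives
$$\|\tilde\psi_n-\psi_{\hat G}\|^2\le4\int(\hat\mu-\mu)^2\,d\hat G+CH^2. \tag{5.3}$$

Let $q_\omega$ be the density of $S$ given $\omega$, and put $\Lambda_\omega=q_\omega/\hat q$. As a function of $s$, $\Lambda_\omega$ is proportional to $e^{\omega s-\hat g(s)}$. Moreover $\int\Lambda_\omega(s)\,d\hat G(\omega)=1$.

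For each of the two functions $f(s)=1$ and $f(s)=s/m-\mu(\omega)$, put
$$Z_f(\omega)=\overline{f\Lambda_\omega}-\int f\Lambda_\omega\hat q\,d\lambda,$$
where the average is over the second half. Before truncation, $\hat\mu-\mu$ equals $Z_{s/m-\mu}/(1+Z_1)$. Hence $(\hat\mu-\mu)^2\le C\sum_f(Z_f^2\wedge1)$.

Split $Z_f=Z'+Z''+Z'''$, where
$$Z'=\overline{f\Lambda_\omega1_F}-\int_Ff\Lambda_\omega q,\qquad Z''=\int_Ff\Lambda_\omega(q-\hat q),\qquad Z'''=\overline{f\Lambda_\omega1_{F^c}}-\int_{F^c}f\Lambda_\omega\hat q.$$
Then $Z_f^2\wedge1\le3(Z'^2+Z''^2+|Z'''|)$. We have $|f|\le C(1+|s|)$ and $q_\omega\le we^{c|s|}$. Thus
$$\int EZ'^2\,d\hat G\le\frac Cn\iint(1+s^2)\Lambda_\omega\,we^{c|s|}\,d\lambda\,d\hat G\le\frac Cn.$$
By the Schwarz inequality,
$$\int Z''^2\,d\hat G\le\sup_\omega\int f^2q_\omega\,d\lambda\cdot\int_F\frac{(q-\hat q)^2}{\hat q}\,d\lambda\le CH^2.$$
Splitting at $|s|=T_n$ and using Lemma 4.1(b), we get
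$$\int E|Z'''|\,d\hat G\le C\int_{F^c}(1+|s|)q\,d\lambda\le CT_n(H^2+n^{-1}).$$
Now (5.2) follows from (5.3), (2.5) and Theorem 4.1. □

We next give explicit rates for $\theta(\omega)=\omega$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. For $A\ge1$, let $\mathscr N_A$ be the class of Lebesgue densities $u$ with mean zero such that
$$A^{-1}\le u/\varphi_\sigma\le A\quad\text{for some }\sigma\in[A^{-1},A].$$
Mills' ratio is bounded on every half-line $[x_0,\infty)$, so $\mathscr N_A\subset\mathscr U(c,K)$ for some $K=K(A,c)$.

We use the following result of Chen and Wu ([1], Theorem 1). Take two priors on a fixed bounded interval for the mean of a normal variable of unit variance, and suppose their marginal densities have Hellinger distance $\varepsilon\le e^{-e}$. Then the mean square difference of their Bayes rules, under either marginal, is at most
$$C\varepsilon^2\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}, \tag{5.4}$$
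where $C$ depends only on the interval.

**THEOREM 5.3.** *Let $m\ge2$, $\theta(\omega)=\omega$ and $\psi_n=\hat g'(S)$.*

(i) *Uniformly over the Lebesgue carriers in $\mathscr U$ and over $G\in\mathscr G$,*
$$R_n-R(G)\le Ck_n(\log n)^6/n\le C(\log n)^7/n.$$

(ii) *Uniformly over $u\in\mathscr N_A$ and $G\in\mathscr G$, with $C=C(A,c,m)$,*
$$R_n-R(G)\le\frac Cn\left(\frac{\log n}{\log\log n}\right)^2.$$

PROOF. Let $\rho=\hat g-g_0-a$ be as in Theorem 4.1. Then $R_n-R(G)=E\|\rho'\|^2$.

(i) For $z=x+iy$ with $|y|\le1/c$, we have $\operatorname{Re}\int e^{\omega z}d\nu\ge\frac12\int e^{\omega x}d\nu$. So $\rho'$ is analytic and bounded by $4c$ in this strip. Cauchy's estimate gives $|\rho^{(l+1)}|\le4\,l!\,c^{l+1}$ on the real line.

Put $h_1=h\wedge(4c)^{-1}$. Let $I_s=[s-h_1,s]$ for $s\ge0$, and $I_s=[s,s+h_1]$ for $s<0$. On $I_s$, the Taylor polynomial $\Pi$ of $\rho$ at $s$, of degree $l$, differs from $\rho$ by at most $4^{-l}$. Markov's inequality for polynomials, and expansion in Legendre polynomials, give respectively
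$$\sup_{I_s}|\Pi'|\le2l^2h_1^{-1}\sup_{I_s}|\Pi|,\qquad\sup_{I_s}\Pi^2\le(l+1)^2h_1^{-1}\int_{I_s}\Pi^2.$$
Hence
$$\rho'(s)^2\le Cl^6\Big\{\int_{I_s}\rho(t)^2\,dt+16^{-l}\Big\}.$$
By Lemma 4.1(a) and (b), the $q$-probability of $\{s:t\in I_s\}$ is at most $Cq(t)$ for a.e. $t$. Fubini's theorem yields $\|\rho'\|^2\le Cl^6(\|\rho\|^2+16^{-l})$. Take $l=\lceil\log n\rceil$ and apply Theorem 4.1.

(ii) Here $T_n\le C\sqrt{\log n}$, so $k_n\le C\log n/\log\log n$. Let $q^\circ$ and $\hat q^\circ$ be the densities proportional to $\varphi_{\sigma\sqrt m}\,e^{g_0}$ and $\varphi_{\sigma\sqrt m}\,e^{\hat g}$. Then $q^\circ\asymp q$. Lemma 4.5, applied to the carrier $\varphi_\sigma$, gives
$$\varepsilon^2:=H^2(q^\circ,\hat q^\circ)\le C\|\rho\|^2.$$
After division of $s$ by $\sigma\sqrt m$, these two densities are normal mixtures of unit variance with means in $[-cA\sqrt m,cA\sqrt m]$. Their Bayes rules differ by $\sigma\sqrt m\,\rho'(s)$. Use (5.4) when $\varepsilon\le e^{-e}$, treating $\varepsilon<1/n$ and $\varepsilon\ge1/n$ separately. Use $|\rho'|\le2c$ otherwise. In all cases,
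$$\|\rho'\|^2\le C\|\rho\|^2\,\frac{\log n}{\log\log n}+\frac Cn.$$
Theorem 4.1 completes the proof. □

In the examples, a family whose parameter lies in a compact interval inside the natural parameter space is first centered. That is, $u$ is taken to be the member at the midpoint, translated to have mean zero.

EXAMPLE 5.1 (Log-concave and gamma carriers). Let $u$ be a nondegenerate log-concave density or lattice sequence. Then $e^{\pm cx}u(x)$ are integrable and log-concave. Their hazard rates are monotone, and (A.1) follows. This covers the normal, truncated normal, uniform, logistic, Poisson and binomial carriers. Gamma carriers of every positive shape also satisfy (A.1). Indeed, the ratio of each integral in (A.1) to $u(x)$ is continuous and has a finite limit at the relevant end of the support.

EXAMPLE 5.2 (Noncontinuous carriers). Multiply a carrier of Example 5.1 by any measurable function bounded away from 0 and $\infty$, and center it again. The ratios in (A.1) change by bounded factors. They are also bounded on compact subsets of the interior of the support, so moving the origin does no harm. Thus (A.1) still holds. In particular, it holds for the carrier $\lceil x\rceil1\{x>0\}$ of [16], which is within a factor 2 of $(1+x)1\{x>0\}$. So Theorem 5.3(i) covers all three examples of [16], with $u$ unknown and two observations in each problem.

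EXAMPLE 5.3 (Normal and Poisson means). The single estimator (3.5) has excess risk $O(n^{-1}(\log n/\log\log n)^2)$ both in normal families and in Poisson families. In the normal case $\mu(\omega)=\sigma^2\omega$, and the claim follows from (5.2) and Theorem 5.3(ii).

In the Poisson case $k_n=T_n\le C\log n/\log\log n$, and we argue as in [4]. Return to uncentered counts and means, and let $z$ be the total count. Robbins' formula is $m\psi_G(z)q(z)=(z+1)q(z+1)$. Taking square roots, with $d=\sqrt{\hat q}-\sqrt q$, we get
$$|\psi_{\hat G}(z)-\psi_G(z)|\sqrt{q(z)}\le C\sqrt{z+1}\,|d(z+1)|+C|d(z)|.$$
Square and sum over $z\le CT_n$. The remaining values have probability at most $1/n$. This gives $\|\psi_{\hat G}-\psi_G\|^2\le C(T_nH^2+n^{-1})$. Now apply Theorem 4.1 and (5.2).

## 6. Lower bounds for $R_n-R(G)$ and the best possible rate

Polyanskiy and Wu ([13], Theorem 1 and Lemma 5) proved the following. For the mean of a normal variable of unit variance, with all priors on a fixed interval $[-b,b]$, the minimax excess risk is at least $c_0(b)n^{-1}(\log n/\log\log n)^2$ for large $n$, where $c_0(b)>0$.

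**THEOREM 6.1.** *Let $m\ge2$ and $A\ge1$. There is a $C=C(A,c,m)$ such that, for $\theta(\omega)=\omega$ and all large $n$,*
$$\frac1{Cn}\left(\frac{\log n}{\log\log n}\right)^2\le D_n(\varphi_1,\theta)\le\inf_{\psi_n}\sup_{u\in\mathscr N_A}\sup_{G\in\mathscr G}\{R_n-R(G)\}\le\frac Cn\left(\frac{\log n}{\log\log n}\right)^2.$$

PROOF. When $u=\varphi_1$, the statistic $S/\sqrt m$ is sufficient and has the law $N(\omega\sqrt m,1)$. The first inequality is therefore the quoted bound with $b=c\sqrt m$. The second holds because $\varphi_1\in\mathscr N_A$. The third is Theorem 5.3(ii). □

Thus replacing one known normal carrier by the whole class $\mathscr N_A$ does not change the order of the minimax excess risk. Replication is essential for this.

**THEOREM 6.2.** *Let $m=1$ and $\theta(\omega)=\omega$. There are two pairs $(u,G)$ in $\mathscr N_2\times\mathscr G$ and a number $\varepsilon>0$ such that, for every $n$, every EB estimator has $R_n-R(G)\ge\varepsilon$ for at least one of the pairs.*

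PROOF. The functions $f_0(x)=\cosh cx$ and $f_1(x)=(1+\cosh cx)/2$ are the Laplace transforms of two distributions $\nu_0,\nu_1\in\mathscr G$. Let $u_0=\varphi_1$ and $u_1\propto\varphi_1f_0/f_1$. Both are symmetric, and $1\le f_0/f_1\le2$. So both belong to $\mathscr N_2$.

Take $dG_i\propto M_i\,d\nu_i$, where $M_i$ is the transform of $u_i$. The marginal density of $X$ is proportional to $u_if_i$, which is the same for $i=0$ and $i=1$ up to normalization. The Bayes rules are $c\tanh cx$ and $c\tanh(cx/2)$. By (2.2), the two excess risks add up to at least
$$\tfrac12c^2E\{\tanh cX-\tanh(cX/2)\}^2>0.\qquad□$$

## 7. Remarks

The criterion (3.3) has no bandwidth or dimension to be chosen. It is the same in the Lebesgue and lattice cases, and it does not involve $K$, $T_n$ or $k_n$. It is not in general convex in $\nu$, and no claim is made about the cost of minimizing it.

Theorem 6.1 shows that, for $\omega$ and the worst case over $\mathscr N_A$, ignorance of $u$ costs only a constant factor. We have not determined whether the factor $k_n$ in (5.1) can be removed for every carrier and every $\theta$. The exponent 7 in Theorem 5.3(i) is not claimed to be sharp.

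Condition (A.1) excludes gaps in the support of $u$. It is used in Lemma 4.2 to pass information from each cell to the next. Carriers with gaps, and priors of unbounded support, are not covered by the present results.

## REFERENCES

[1] CHEN, J. and WU, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[2] DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

[3] IGNATIADIS, N., SAHA, S., SUN, D. L. and MURALIDHARAN, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *J. Amer. Statist. Assoc.* **118** 987–999.

[4] JANA, S., POLYANSKIY, Y. and WU, Y. (2022). Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods. arXiv:2209.01328.

[5] JIANG, W. and ZHANG, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

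[6] JOHNS, M. V., JR. (1957). Non-parametric empirical Bayes procedures. *Ann. Math. Statist.* **28** 649–669.

[7] JOHNSON, O. and BARRON, A. (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields* **129** 391–409.

[8] KALBFLEISCH, J. D. (1978). Likelihood methods and nonparametric tests. *J. Amer. Statist. Assoc.* **73** 167–170.

[9] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[10] LI, J., GUPTA, S. S. and LIESE, F. (2005). Convergence rates of empirical Bayes estimation in exponential family. *J. Statist. Plann. Inference* **131** 101–115.

[11] LIANG, K.-Y. and QIN, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. Roy. Statist. Soc. Ser. B* **62** 773–786.

[12] MASSART, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **28** 863–884.

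[13] POLYANSKIY, Y. and WU, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[14] RATHOUZ, P. J. and GAO, L. (2009). Generalized linear models with unspecified reference distribution. *Biostatistics* **10** 205–218.

[15] ROBBINS, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 157–163.

[16] SINGH, R. S. (1976). Empirical Bayes estimation with convergence rates in noncontinuous Lebesgue exponential families. *Ann. Statist.* **4** 431–439.

[17] SINGH, R. S. (1979). Empirical Bayes estimation in Lebesgue-exponential families with rates near the best possible rate. *Ann. Statist.* **7** 890–902.

[18] ZHANG, Y. (2026). Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures. arXiv:2604.19725.
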